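# Sharp Comparisons of the Semi-Convergence and Accuracy of CGME, LSQR and LSMR for Linear Discrete Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** CGME, LSQR and LSMR regularize a noisy linear system by early termination. Jia has argued that they reach semi-convergence in this order, that CGME is generally less accurate than LSQR, and that LSMR is as accurate as LSQR. We turn these assertions into quantitative theorems on the errors. For every matrix, solution and noise vector, there are stopping indices in the stated order whose errors are within a factor $\sqrt2$ of the respective minima. The factor $\sqrt2$ is sharp, so the exact ordering can fail. In the same generality, the best errors of LSQR and LSMR bound each other up to absolute constants and the best truncated SVD error. For severely, moderately and mildly ill-posed problems with small white noise, we find the exact orders of all three best errors. LSMR has the full regularization for every decay rate. CGME has only the partial regularization, and it loses an explicit power of the number of equations.

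## 1. Introduction and Preliminaries

Our subject is the regularization of

$$\min_{x\in\mathbb R^n}\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\quad b=b_{true}+e,\quad b_{true}=Ax_{true},\tag{1.1}$$

where $\|\cdot\|$ is the 2-norm and $e$ is noise. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, with left and right singular vectors $u_i$ and $v_i$. Write $\lambda_i=\sigma_i^2$, with $\lambda_i=0$ beyond the rank of $A$. Small singular values make $x_{naive}=A^\dagger b$ useless. The usual benchmark [4] is the truncated SVD (TSVD) solution

$$z_\tau=\sum_{\lambda_i>\tau}\frac{u_i^Tb}{\sigma_i}v_i,\qquad \tau\ge0 .$$

Put $E_{tsvd}=\min_\tau\|z_\tau-x_{true}\|$, and let $k_0$ be the number of terms of a best TSVD solution. For LSQR, put $E_{lsqr}=\min_k\|x_k^{lsqr}-x_{true}\|$. A minimizing index $k^*_{lsqr}$ is a point of *semi-convergence*. We use the same notation for CGME and LSMR. A method has the *full regularization* on a class of problems if its best error is $O(E_{tsvd})$ on that class, and the *partial regularization* otherwise.

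Jia [10] compared the three methods for simple singular values, white noise and the Picard model $|u_i^Tb_{true}|=\sigma_i^{1+\beta}$. His main conclusions [10, Theorem 4.4, Remarks 6.2–6.3] are

$$k^*_{cgme}\le k^*_{lsqr}\le k^*_{lsmr},\qquad k^*_{lsqr}\le k_0,\tag{1.2}$$

together with the statements on accuracy recalled in the abstract. His arguments use Ritz values, filter factors and low rank approximations, and they give no inequalities between the best errors. Using [9], he concludes that LSMR has the full regularization if the singular values decay fast enough. For CGME this question is left undecided.

Other work does not separate the three methods. When only a bound on $\|e\|$ is given, LSQR and CGME have the same optimal worst-case rates; see Nemirovskii [11] and Hanke [3]. For white noise and polynomial decay, Hucker and Reiß [7] prove minimax rates for interpolated LSQR iterates. Hucker, Reiß and Stark [8] bound their prediction risk by that of gradient flow. These two papers do not treat CGME or LSMR. Hnětynková, Kubínová and Plešinger [6] describe how noise enters the residuals of all three methods, and compare the errors experimentally.

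We obtain three main results.

First, call an index *$c$-optimal* for a method if its error is at most $c$ times the best error of that method. For arbitrary $A$, $x_{true}$ and $e$, there are $\sqrt2$-optimal indices

$$\kappa_{cgme}\le\kappa_{lsqr}\le\kappa_{lsmr}$$

(Theorem 3.1). For neither inequality can $\sqrt2$ be reduced, even for simple singular values under the Picard model (Theorem 8.1). Thus the first chain in (1.2) does not hold for every noise vector, and Theorem 3.1 is its sharp general form.

Second, again for arbitrary data,

$$E_{lsmr}\le30E_{lsqr}+31E_{tsvd},\qquad E_{lsqr}\le23E_{lsmr}+24E_{tsvd}\tag{1.3}$$

(Theorem 6.2). Theorem 5.1 is a one-sided counterpart for CGME, and Theorem 6.3 is a quantitative form of $k^*\le k_0$ for both LSQR and LSMR.

Third, for the standard decay models with small white noise, $E_{lsqr}$, $E_{lsmr}$ and $E_{tsvd}$ have the same order, whereas $E_{cgme}$ is larger by a factor of exact order

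$$m^{\frac{\beta}{2+2\beta}}\quad\text{if }\sigma_i\asymp\rho^{-i},\qquad (m/\bar k)^{\frac{2\alpha\beta-1}{4\alpha(1+\beta)-2}}\quad\text{if }\sigma_i\asymp i^{-\alpha}.\tag{1.4}$$

Here $\bar k$ counts the SVD components above the noise level. Moreover, CGME reaches semi-convergence strictly first with probability tending to one (Theorem 7.1).

Section 2 represents the iterates in one basis, and Section 3 deduces the ordering. Section 4 collects estimates for LSQR, which Sections 5 and 6 apply to CGME and LSMR. White noise is treated in Section 7, examples are given in Section 8, and Section 9 concludes.

We work in exact arithmetic, start all methods from zero, and assume $A^Tb\ne0$. We write $a_+=\max\{a,0\}$ and $\mathcal K_k=\operatorname{span}\{(A^TA)^jA^Tb:0\le j<k\}$.

## 2. The LSQR, CGME and LSMR iterates

Let $N$ be the largest dimension of the spaces $\mathcal K_k$. Lanczos bidiagonalization, started with $\beta_1p_1=b$ and $q_0=0$, gives orthonormal systems $\{p_j\}$ and $\{q_j\}$ with

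$$A^Tp_j=\alpha_jq_j+\beta_jq_{j-1},\qquad Aq_j=\alpha_jp_j+\beta_{j+1}p_{j+1},\qquad 1\le j\le N .$$

All coefficients are positive, except that $\beta_{N+1}$ may vanish, in which case we set $p_{N+1}=0$. The vectors $q_1,\dots,q_k$ span $\mathcal K_k$.

For $0\le k\le N$, each method selects $x_k\in\mathcal K_k$. CGME makes $b-Ax_k$ orthogonal to $p_1,\dots,p_k$. LSQR [12] minimizes $\|b-Ax_k\|$, and LSMR [1] minimizes $\|A^T(b-Ax_k)\|$. In particular, $x_N^{lsqr}=x_N^{lsmr}=x_{naive}$.

Put $\hat q_i=(-1)^iq_{i+1}$ for $0\le i<N$, and complete these vectors to an orthonormal basis of $\mathbb R^n$. **Coordinates $y_i$, inequalities between vectors, and positive parts of vectors always refer to this basis.** Define

$$\phi_k=\|b-Ax_k^{lsqr}\|^2\ \ (k\le N),\qquad \omega_k=\|A^T(b-Ax_k^{lsqr})\|^{-2},\quad \Omega_k=\sum_{i=0}^k\omega_i\ \ (k<N).$$

The next lemma writes classical relations between Galerkin and minimal residual methods in these coordinates; compare [5, 12] and [6, Section 3]. Related positivity properties are used in [2].

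**Lemma 2.1.** *We have $\phi_0>\cdots>\phi_N\ge0$ and*

$$x_k^{cgme}=\sum_{i<k}\sqrt{\omega_i}\,\phi_i\,\hat q_i,\qquad x_k^{lsqr}=\sum_{i<k}\sqrt{\omega_i}\,(\phi_i-\phi_k)\,\hat q_i .\tag{2.1}$$

*For $k<N$,*

$$A^T(b-Ax_k^{lsqr})=\omega_k^{-1/2}\hat q_k,\qquad x_k^{lsmr}=\Omega_k^{-1}\sum_{l\le k}\omega_l\,x_l^{lsqr}.\tag{2.2}$$

*Any numbers $\omega_0,\dots,\omega_{N-1}>0$ and $\phi_0>\cdots>\phi_N\ge0$ arise from some $b$ and some $(N+1)\times N$ matrix of full column rank.*

*Proof.* Put $c_0=\beta_1$, $\zeta_i=c_i/\alpha_{i+1}$ and $c_{i+1}=\beta_{i+2}\zeta_i$. For $y=\sum_{i<k}f_i\zeta_i\hat q_i$, with $f_{-1}=1$ and $f_k=0$, the recurrences give

$$b-Ay=\sum_{i=0}^k(-1)^ic_i(f_{i-1}-f_i)\,p_{i+1}.$$

Hence CGME has $f_i=1$ for $i<k$.

LSQR minimizes $\sum c_i^2(f_{i-1}-f_i)^2$, where the differences sum to one. Therefore $\phi_k^{-1}=\sum_{i\le k}c_i^{-2}$, $f_{i-1}-f_i=\phi_k/c_i^2$, and $f_i=1-\phi_k/\phi_i$. If $k=N$ and $c_N=0$, the last formula holds for $i<N$ with $\phi_N=0$.

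For $k<N$, the vector $A^T(b-Ax_k^{lsqr})$ lies in $\mathcal K_{k+1}$ and is orthogonal to $\mathcal K_k$. Its coordinate along $\hat q_k$ is $\alpha_{k+1}\phi_k/c_k=\phi_k/\zeta_k$. So $\zeta_k=\sqrt{\omega_k}\phi_k$, which proves (2.1) and the first part of (2.2).

Every $y\in\mathcal K_k$ equals $\sum_{l\le k}w_lx_l^{lsqr}$ with $\sum w_l=1$. Then $\|A^T(b-Ay)\|^2=\sum w_l^2/\omega_l$, which is least for $w_l=\omega_l/\Omega_k$.

Finally, given $\omega_i$ and $\phi_i$, the formulas above determine $c_i,\zeta_i$ and then $\alpha_j,\beta_j$. Take the lower bidiagonal matrix with these entries and $b=(\beta_1,0,\dots,0)^T$. ∎

## 3. The order of semi-convergence

By Lemma 2.1, each of the three sequences of iterates is coordinatewise nondecreasing in $k$, and

$$0\le x_k^{lsmr}\le x_k^{lsqr}\le x_k^{cgme}.\tag{3.1}$$

This splits each error into a decreasing and an increasing part.

**Theorem 3.1.** *For all $A$, $x_{true}$ and $e$, the three methods have $\sqrt2$-optimal indices satisfying $\kappa_{cgme}\le\kappa_{lsqr}\le\kappa_{lsmr}$.*

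*Proof.* For any of the methods, put

$$U_k=\|(x_{true}-x_k)_+\|,\qquad O_k=\|(x_k-x_{true})_+\|,\qquad O_{N+1}=\infty .$$

Then $\|x_k-x_{true}\|^2=U_k^2+O_k^2$, where $U_k$ is nonincreasing and $O_k$ is nondecreasing. Let $\kappa$ be the least $k\ge0$ with $O_{k+1}\ge U_k$.

For $l>\kappa$, the error of $x_l$ is at least $O_{\kappa+1}\ge\max\{U_\kappa,O_\kappa\}$. For $l<\kappa$, it is at least $U_{\kappa-1}\ge\max\{U_\kappa,O_\kappa\}$, by the minimality of $\kappa$. Thus $\kappa$ is $\sqrt2$-optimal.

By (3.1), passing from LSMR to LSQR, or from LSQR to CGME, can only decrease $U_k$ and increase $O_{k+1}$. It can therefore only decrease $\kappa$. ∎

The same splitting shows that for $i\le j\le l$,

$$\|x_j-x_{true}\|^2\le\|x_i-x_{true}\|^2+\|x_l-x_{true}\|^2 .$$

So every error curve is unimodal up to the factor $\sqrt2$.

## 4. Some results on LSQR

In Sections 4–6 we fix $\tau\ge0$ and write $z=z_\tau$. Let $\chi$ be the indicator function of $[0,\tau]$. Let $\mu$ be the measure that puts mass $(u_i^Tb)^2$ at $\lambda_i$ for $1\le i\le m$, and let $d\nu=\lambda^{-1}d\mu$ on $(0,\infty)$. The measure $\nu$ has $N$ atoms. The space $\mathcal K_N$ consists of the vectors

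$$[f]=\sum_{\lambda_i>0}f(\lambda_i)\frac{u_i^Tb}{\sigma_i}v_i,\qquad \|[f]\|^2=\|f\|_\nu^2:=\int f^2d\nu .$$

Each $y\in\mathcal K_N$ equals $[1-r]$ for a unique *residual polynomial* $r$ with $\deg r\le N$ and $r(0)=1$. Then $\|y-z\|=\|\chi-r\|_\nu$.

The residual polynomials of the $k$-th CGME, LSQR and LSMR iterates are orthogonal to all polynomials of degree less than $k$ with respect to $\lambda^hd\mu$, for $h=0,1,2$ respectively. Thus they have $k$ simple positive zeros, and zeros of consecutive degrees interlace.

Let $r_i$ be the residual polynomial of $x_i^{lsqr}$. Then $\phi_i=\int r_i^2d\mu=\int r_i\,d\mu$. By (2.2), $\hat q_i=\sqrt{\omega_i}[\lambda r_i]$. Consequently, if $f(0)=0$,

$$[f]_i=\sqrt{\omega_i}\int fr_i\,d\mu,\qquad\text{and}\qquad z_i=\sqrt{\omega_i}(\phi_i-\psi_i),\quad \psi_i:=\int\chi r_i\,d\mu .\tag{4.1}$$

It also follows that

$$\ell(y):=-r'(0)=\sum_{i<N}\sqrt{\omega_i}\,y_i .$$

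This linear functional increases strictly along each method. Put $t_k=\ell(x_k^{lsqr})$. Let $x(t)$ and $\tilde x(t)$ be the polygons through the LSQR and LSMR iterates, parametrized by $\ell=t$. We set both equal to $x_{naive}$ for $t\ge t_N$. By (2.1), for $0\le t\le t_N$,

$$x(t)_i=\sqrt{\omega_i}\,(\phi_i-\Phi(t))_+,\qquad t=\sum_i\omega_i(\phi_i-\Phi(t))_+ .\tag{4.2}$$

Here $\Phi$ is the piecewise linear function with $\Phi(t_k)=\phi_k$. Its slope on $(t_{k-1},t_k)$ is $-1/\Omega_{k-1}$, so it is convex and decreasing.

The residual polynomial of $x(t)$, $t_{k-1}<t<t_k$, also has $k$ positive zeros. Indeed, it has the sign of $r_{k-1}$ at the zeros of $r_k$ and the sign of $r_k$ at $+\infty$, and these $k+1$ signs alternate.

For any of these polynomials $r$, let $\theta$ be its smallest zero and put $\pi=r\,\mathbf 1_{[0,\theta)}$. If $r=1$, take $\theta=\infty$. Since $r=\prod_j(1-\lambda/\theta_j)$ and $t:=-r'(0)=\sum_j\theta_j^{-1}$,

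$$(1-t\lambda)_+\le\pi(\lambda)\le\min\{\exp(-t\lambda),\,(1-\lambda/\theta)_+\}.\tag{4.3}$$

Interlacing gives $r_k\le r_{k-1}$ up to the first zero of $r_{k-1}$. Hence, along $x(t)$, both $\theta$ and $\pi$ are nonincreasing in $t$. Also, by (4.3), every iterate $y$ with $\ell(y)\le t$ satisfies

$$\tfrac12\le r\le1\ \text{ on }\big[0,\tfrac1{2t}\big],\qquad \|y-z\|^2\ge\tfrac14\,\nu\big((\tau,\tfrac1{2t}]\big).\tag{4.4}$$

We measure the propagation of the components discarded by $z$ with

$$V(t)=\|\chi\min\{1,t\lambda\}\|_\nu .$$

This function is nondecreasing, and $V(s)\le\max\{1,s/t\}V(t)$.

The interpolation of iterates and the bounds (4.3) are as in [7, Section 4]. In the next proof, the device of testing with $r/(1-\lambda/\theta)$ is due to Nemirovskii [11].

**Lemma 4.1.** *Let $y$ be a nonzero point of the LSQR polygon or a nonzero LSMR iterate, and let $t=\ell(y)$. Then*

$$\|y-z\|\le\frac32\Big(V(t)^2+\int_{(\tau,\infty)}\pi\,d\nu\Big)^{1/2},\tag{4.5}$$

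$$V(t)\le\sqrt3\,\|y-z\|.\tag{4.6}$$

*Inequality (4.6) also holds for a CGME iterate with $\theta\ge\tau$. Furthermore, for $0<t\le t_N$,*

$$\tfrac14\,\mu\big([0,\tfrac1{2t}]\big)\le\Phi(t)\le\int\exp(-t\lambda)\,d\mu .\tag{4.7}$$

*Proof.* Put $\tilde r=r/(1-\lambda/\theta)$. We have $\int r\tilde r\lambda^hd\mu\ge0$, with $h=1$ for LSQR and $h=2$ for LSMR. For an iterate, the integral vanishes. For a convex combination of $r_{k-1}$ and $r_k$, only $r_{k-1}$ contributes, and it has the same degree and leading sign as $\tilde r$. With $u=\lambda/\theta$, this inequality reads

$$\int_{u>1}r^2\frac{u^{h+1}}{u-1}\,d\nu\le\int_{u<1}r^2\frac{u^{h+1}}{1-u}\,d\nu .$$

On the left, $u^{h+1}/(u-1)\ge4$. On the right, $0\le r\le1-u$. Hence

$$\|r-\pi\|_\nu^2\le\frac14\int\pi(1-\pi)^2d\nu .\tag{4.8}$$

By (4.3), both this last integral and $\|\chi-\pi\|_\nu^2$ are at most $V(t)^2+\int_{(\tau,\infty)}\pi\,d\nu$. The triangle inequality gives (4.5).

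For (4.6), note that (4.3) implies $\min\{1,t\lambda\}^2\le2.6(1-r)^2$ on $[0,\theta]$. This settles the case $\theta\ge\tau$, for CGME as well. If $\theta<\tau$, let $a^2$ and $c^2$ be the integrals of $(1-r)^2d\nu$ over $(0,\theta)$ and $[\theta,\tau]$. By (4.8), $\nu([\theta,\tau])^{1/2}\le c+a/2$. Thus

$$V(t)^2\le2.6a^2+(c+a/2)^2\le2.975a^2+3c^2\le3\|y-z\|^2 .$$

Finally, let $y=x(t)$. Linearity gives $\Phi(t)=\int r\,d\mu$, and convexity gives

$$\Phi(t)\ge\int r^2d\mu .\tag{4.9}$$

Orthogonality to $(\tilde r-1)/\lambda$ gives $\Phi(t)=\int r\tilde r\,d\mu\le\int\pi\,d\mu$. Now (4.3) yields (4.7). ∎

To combine these spectral bounds with the coordinate order, write $z=z^+-z^-$ for the decomposition into positive and negative parts. For $y\ge0$, define

$$D(y)=\|(z^+-y)_++z^-\|,\qquad S(y)=\|(y-z^+)_+\| .$$

Then $D(y)^2=\|(z-y)_+\|^2+\|z^-\|^2$. The function $D$ is nonincreasing in $y$, the function $S$ is convex, and

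$$D(y)\le\|y-z\|\le D(y)+S(y).\tag{4.10}$$

The following bound on the overshoot $S$ is the key to our comparisons.

**Lemma 4.2.** *For all $t\ge0$, $S(x(t))\le2V(t)$. If $y=\sum_lw_lx_l^{lsqr}$ is a convex combination and $s>0$, then*

$$S(y)\le\sum_lw_lS(x_l^{lsqr})\le2\big(1+\ell(y)/s\big)V(s).\tag{4.11}$$

*Proof.* We may assume $0<t\le t_N$. Let $\theta$ and $\pi$ belong to $x(t)$, and put $f=\chi(1-\pi^2)$. Only coordinates with $x(t)_i>0$ contribute to $S$. For these, $t_i<t$, so $r_i\le1$ on $[0,\theta)$. By (4.1), (4.2) and (4.9),

$$\frac{x(t)_i-z_i}{\sqrt{\omega_i}}=\psi_i-\Phi(t)\le\int\chi(r_i-\pi^2)\,d\mu\le\int\chi(1-\pi^2)r_i\,d\mu=\frac{[f]_i}{\sqrt{\omega_i}} .$$

Hence $S(x(t))\le\|f\|_\nu\le2V(t)$ by (4.3). For (4.11), use convexity and $V(t_l)\le(1+t_l/s)V(s)$. ∎

The next lemma takes us from a polygon back to an actual iterate.

**Lemma 4.3.** *Let $y(t)$ be the LSQR or LSMR polygon, with vertices $x_j$. Suppose that $s>0$, $a,c\ge0$, and $\|y(t)-z\|\le a+ct/s$ for $s\le t\le3s$. If $j$ is the largest index with $\ell(x_j)\le3s$, then $\|x_j-z\|\le2a+3c$.*

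*Proof.* This is immediate if $\ell(x_j)\ge s$. Otherwise $y$ is affine on $[\ell(x_j),3s]$, so $x_j=(1+\gamma)y(s)-\gamma y(3s)$ with $0\le\gamma\le\frac12$. Its distance from $z$ is at most $\frac32(a+c)+\frac12(a+3c)$. ∎

## 5. The regularization of CGME

The smallest zero of the $k$-th CGME polynomial is $(\bar\theta_k^{(k)})^2$, where $\bar\theta_k^{(k)}$ is the smallest singular value of the projected CGME matrix [10, Theorem 4.3]. In [10], CGME is regarded as past semi-convergence once $\bar\theta_k^{(k)}<\sigma_{k_0+1}$. We show that LSQR matches every CGME iterate before that point.

**Theorem 5.1.** *Let $k\ge1$ and $(\bar\theta_k^{(k)})^2\ge\tau$. Then there is $j\ge k$ with*

$$\|x_j^{lsqr}-z\|\le13\,\|x_k^{cgme}-z\| .$$

*In particular, $E_{lsqr}\le13\|x_k^{cgme}-x_{true}\|+14E_{tsvd}$ whenever $\bar\theta_k^{(k)}\ge\sigma_{k_0+1}$.*

*Proof.* Put $y=x_k^{cgme}$ and $s=\ell(y)=\sum_{i<k}\omega_i\phi_i\ge t_k$. We claim that

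$$\|x(t)-z\|\le\|y-z\|+2V(t)\qquad(t\ge s).\tag{5.1}$$

If $t\ge t_N$, or if the polynomial of $x(t)$ has $\theta\le\tau$, the integral in (4.5) vanishes and (5.1) follows.

In the remaining case write $x=x(t)$. For the indices with $t_i\le t$, which include $i\le k$, the polynomials $r_i$ are positive on $[0,\tau]$ and nonincreasing in $i$ there. So $\psi_i$ is nonnegative and nonincreasing over these indices. Put $\Delta=(\Phi(t)-\psi_k)_+\le\Phi(t)$.

For $i<k$, we have $z_i-x_i=\sqrt{\omega_i}(\Phi(t)-\psi_i)\le\sqrt{\omega_i}\Delta$. For $i\ge k$, we have $y_i=0$ and

$$(z_i-x_i)_+^2\le(z_i)_+^2-2\Delta\sqrt{\omega_i}\,x_i .$$

This is clear if $\Delta x_i=0$. Otherwise $t_i<t$ and $z_i-x_i\ge\sqrt{\omega_i}\Delta$, and it follows by expanding $z_i^2=((z_i-x_i)+x_i)^2$. Moreover,

$$\sum_{i\ge k}\sqrt{\omega_i}\,x_i=t-s+\Omega_{k-1}\Phi(t)\ge\Omega_{k-1}\Delta .$$

Summing over all coordinates gives

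$$\|(z-x)_+\|^2\le\|(z-y)_+\|^2+\Omega_{k-1}\Delta^2-2\Omega_{k-1}\Delta^2 .$$

Hence $D(x)\le D(y)$, and (5.1) follows from (4.10) and Lemma 4.2.

Apply Lemma 4.3 with $a=\|y-z\|$ and $c=2V(s)$. By (4.6), $c\le2\sqrt3\,a$. We obtain $j\ge k$ with the factor $2+6\sqrt3<13$. For the last assertion, take $\tau=\lambda_{k_0+1}$ and use the triangle inequality. ∎

The converse comparison fails, because the error of CGME depends on the whole TSVD residual

$$\delta^2=\|b-Az\|^2=\mu([0,\tau]),$$

without the damping present in $V$.

**Theorem 5.2.** *Let $0<t<t_N$ and $t\tau\le\frac12$. For every $k$ with $t_k>t$,*

$$\|x_k^{cgme}-z\|^2\ge\frac{\delta^4\,t}{8\,\Phi(t/2)} .\tag{5.2}$$

*If, in addition, $t<t'\le t_N$ and $\Phi(t')\le\Phi(t)/2$, then*

$$\min\Big\{\frac{\delta^4t}{8\Phi(t/2)},\ \frac14\nu\big((\tau,\tfrac1{4t'}]\big)\Big\}\le\min_k\|x_k^{cgme}-z\|^2\le\frac{2\delta^4t'}{\Phi(t)}+\|x(t)-z\|^2 .\tag{5.3}$$

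*Proof.* Choose $j$ with $t_{j-1}\le t<t_j$, and put $\Omega=\Omega_{j-1}$. By (2.1) and (4.1),

$$\|x_k^{cgme}-z\|^2=\sum_{i<k}\omega_i\psi_i^2+\sum_{i\ge k}z_i^2 .$$

For $i<j$, (4.4) gives $\delta^2/2\le\psi_i\le\delta^2$. Convexity gives $\Phi(t/2)\ge t/(2\Omega)$. For $k\ge j$ the first sum is at least $\Omega\delta^4/4$, which proves (5.2).

Under the additional hypothesis, convexity gives $\Phi(t)/2\le(t'-t)/\Omega$. Thus $\ell(x_k^{cgme})\le t+\Omega\Phi(t)\le2t'$ for $k\le j$, and (4.4) completes the lower bound.

For the upper bound, take $k=j$. The first sum is at most $\Omega\delta^4\le2\delta^4t'/\Phi(t)$. The second is at most $\|x(t)-z\|^2$, since $x(t)_i=0$ for $i\ge j$. ∎

## 6. The regularization of LSMR

By (3.1), LSMR lags behind LSQR. In the parameter $t$, the lag is at most a factor of two.

**Lemma 6.1.** *For all $t\ge0$, $\tilde x(t)\ge x(t/2)$.*

*Proof.* We may assume $t<t_N$. By (2.2), for some $k<N$ the vector $y=\tilde x(t)$ is a convex combination $\sum_{l\le k+1}w_lx_l^{lsqr}$ in which $w_l=\omega_l/M$ for $l\le k$, with $\Omega_k\le M<\infty$.

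Put $\bar\phi=\sum w_l\phi_l\ge\phi_{k+1}$, and define $\bar t$ by $\Phi(\bar t)=\bar\phi$. Jensen's inequality gives

$$y_i=\sqrt{\omega_i}\sum_lw_l(\phi_i-\phi_l)_+\ge\sqrt{\omega_i}(\phi_i-\bar\phi)_+=x(\bar t)_i .$$

It remains to show that $t\le2\bar t$. This is the classical bound of a mean difference by twice the mean deviation. By (4.2),

$$\sum_lw_l(\bar\phi-\phi_l)_+=\sum_lw_l(\phi_l-\bar\phi)_+=\bar t/M .$$

Since $(\phi_i-\phi_l)_+\le(\phi_i-\bar\phi)_++(\bar\phi-\phi_l)_+$,

$$t=\sum_{i\le k}\omega_i\sum_lw_l(\phi_i-\phi_l)_+\le\bar t+\Omega_k\bar t/M\le2\bar t .\qquad∎$$

**Theorem 6.2.** *For all $A$, $b$, $\tau$ and $k$, there are indices $j'\le k\le j$ with*

$$\|x_j^{lsmr}-z\|\le30\,\|x_k^{lsqr}-z\|,\qquad \|x_{j'}^{lsqr}-z\|\le23\,\|x_k^{lsmr}-z\| .$$

*Consequently, (1.3) holds for all $A$, $x_{true}$ and $e$.*

*Proof.* The case $k=0$ is trivial, so let $k\ge1$.

For $t\ge2t_k$, Lemma 6.1 gives $\tilde x(t)\ge x_k^{lsqr}$. By (4.10) and (4.11),

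$$\|\tilde x(t)-z\|\le\|x_k^{lsqr}-z\|+2(1+t/t_k)V(t_k).$$

Lemma 4.3 with $s=2t_k$ yields $j\ge k$ such that

$$\|x_j^{lsmr}-z\|\le2\|x_k^{lsqr}-z\|+16V(t_k).$$

The first inequality follows from (4.6), because $2+16\sqrt3<30$.

For the second, write $y=x_k^{lsmr}=\sum_{l\le k}w_lx_l^{lsqr}$ as a convex combination, and put $t=\ell(y)=\sum w_lt_l$. Let $j'\le k$ be a median of the weights. Then $\sum_{l\ge j'}w_l\ge\frac12$, so $t_{j'}\le2t$ and $S(x_{j'}^{lsqr})\le4V(t)$. Also $\sum_{l\le j'}w_l\ge\frac12$, so the monotonicity of the iterates gives

$$\tfrac12(z^+-x_{j'}^{lsqr})_+\le\sum_lw_l(z^+-x_l^{lsqr})_+\le(z^+-y)_++\sum_lw_l(x_l^{lsqr}-z^+)_+ .$$

Add $z^-/2$ on the left and $z^-$ on the right, and take norms. By (4.11) with $s=t$, we get $D(x_{j'}^{lsqr})\le2D(y)+8V(t)$. Thus

$$\|x_{j'}^{lsqr}-z\|\le2\|y-z\|+12V(t).$$

Now use (4.6) and $2+12\sqrt3<23$.

For (1.3), let $z$ be a best TSVD solution and $k$ a point of semi-convergence, and apply the triangle inequality. ∎

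It follows that **on any class of problems, LSMR has the full regularization if and only if LSQR does.** The next theorem shows that, up to constants and $E_{tsvd}$, neither method needs more than $k_0$ steps.

**Theorem 6.3.** *Let $x_k$ be the LSQR or LSMR iterates, with best error $E$. If $\nu$ has $j$ atoms in $(\tau,\infty)$, then $\|x_j-z\|\le3\|x_k-z\|$ for all $k\ge j$. Consequently,*

$$\min_{k\le k_0}\|x_k-x_{true}\|\le3E+4E_{tsvd}.$$

*Proof.* If $j=0$, then $z=0=x_0$. Otherwise, by (4.6) and the monotonicity of $V$, it suffices to show that $\|x_j-z\|\le\frac32V(\ell(x_j))$. Let $r$ be the polynomial of $x_j$. If $\theta\le\tau$, this is (4.5).

Suppose that $\theta>\tau$. Let $g$ be the polynomial of degree $j$ with $g(0)=1$ that vanishes at the $j$ atoms, and let $\lambda_*$ be the smallest of them. Cauchy interlacing gives $\theta\le\lambda_*$. Orthogonality of $r$ to $(g-r)/\lambda$ gives

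$$\int_{(\tau,\infty)}r^2\lambda^hd\nu=\int_{(0,\tau]}r(g-r)\lambda^hd\nu .$$

On $(0,\tau]$, we have $r(g-r)\le1-r$ and $(\lambda/\lambda_*)^h\le\lambda/\theta\le1-r$. Dividing by $\lambda_*^h$ yields $\int_{(\tau,\infty)}r^2d\nu\le\int\chi(1-r)^2d\nu$. Hence $\|x_j-z\|^2\le2V(\ell(x_j))^2$.

For the last assertion, take a best TSVD solution, for which $j\le k_0$. ∎

## 7. Severely, moderately and mildly ill-posed problems

We now take a sequence of problems with $m\ge n$, $e\sim\mathcal N(0,\eta^2I_m)$ and $\eta\to0$. The symbols $\lesssim$ and $\asymp$ hide constants that are uniform along the sequence. For $1\le i\le n$, assume that either

$$\sigma_i\asymp\rho^{-i}\quad(\rho>1;\ \text{put }d=0)\qquad\text{or}\qquad\sigma_i\asymp i^{-\alpha}\quad(\alpha>\tfrac12;\ \text{put }d=\tfrac1{2\alpha}).$$

Assume also that $|u_i^Tb_{true}|\asymp\sigma_i^{1+\beta}$ with $\beta>d$. The condition $\beta>d$ says exactly that $\|x_{true}\|$ stays bounded as $n$ grows. Put

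$$\tau=\eta^{2/(1+\beta)},\qquad \tau_1=(m\eta^2)^{1/(1+\beta-d)},\qquad \bar k=\#\{i:\lambda_i>\tau\}.$$

We suppose that the noise is small and that the discretization extends well below the noise level:

$$m\eta^2\to0,\qquad \lambda_n/\tau\to0,\qquad m\ge2\bar k .$$

We write $X\asymp_Pa$ if both $X/a$ and $a/X$ are $O_P(1)$.

**Theorem 7.1.** *Under these assumptions,*

$$E_{tsvd},\ E_{lsqr},\ E_{lsmr}\ \asymp_P\ \varepsilon_0:=\tau^{(\beta-d)/2},\qquad E_{cgme}\ \asymp_P\ \varepsilon_1:=\tau_1^{(\beta-d)/2}.$$

*The ratio $\varepsilon_1/\varepsilon_0$ has the order (1.4) and tends to infinity. With probability tending to one, $k^*_{cgme}<\min\{k^*_{lsqr},k^*_{lsmr}\}$.*

For polynomial decay, the LSQR rate is the counterpart in this model of the minimax rate in [7]. We include it as the reference for the other two methods.

*Proof.* We have $\tau_1/\tau=(m\tau^d)^{1/(1+\beta-d)}$. If $d=0$, this tends to infinity because $n\to\infty$. If $d>0$, then $\bar k\asymp\tau^{-d}$ and $m\tau^d\gtrsim(\tau/\lambda_n)^d\to\infty$. This proves the claims on $\varepsilon_1/\varepsilon_0$.

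For a sufficiently large fixed $R$, the block $J(s)=\{i:s/R<\lambda_i\le s\}$ satisfies $|J(s)|\lesssim s^{-d}$ for all $s>0$. It satisfies $|J(s)|\asymp s^{-d}$ eventually whenever $s\to0$ and $\lambda_n/s\to0$. Summing over blocks gives, for $\gamma>d$,

$$\sum_{\lambda_i\le s}\lambda_i^\gamma\lesssim\sum_i\lambda_i^\gamma\exp(-\lambda_i/s)\lesssim s^{\gamma-d},\qquad\sum_{\lambda_i>s}\lambda_i^{-1}\lesssim s^{-1-d}.\tag{7.1}$$

We also use the following fact. If $g_i$, $i\in J\ne\emptyset$, are normal with variance one and arbitrary means, then

$$\mathbb P\Big(\sum_{i\in J}\min\{g_i^2,1\}<u|J|\Big)\le3\sqrt u\qquad(0<u<\tfrac12).\tag{7.2}$$

Indeed, the event forces $g_i^2<2u$ for at least half of the indices, and Markov's inequality applies.

Put $z=z_\tau$, $a_i=v_i^Tx_{true}$ and $\xi_i=u_i^Te$, so that $a_i^2\asymp\lambda_i^\beta$. Almost surely $t_N\ge1/\lambda_n$. Hence all values of $t$ used below are eventually less than $t_N$.

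*Step 1: TSVD.* By (7.1),

$$\mathbb E\|z-x_{true}\|^2=\eta^2\sum_{\lambda_i>\tau}\lambda_i^{-1}+\sum_{\lambda_i\le\tau}a_i^2\lesssim\varepsilon_0^2 .\tag{7.3}$$

Every TSVD solution has squared error at least

$$\sum_{i\in J(\tau)}\min\{\xi_i^2/\lambda_i,\,a_i^2\}\gtrsim\tau^\beta\sum_{i\in J(\tau)}\min\{\xi_i^2/\eta^2,\,1\}.$$

By (7.2), $E_{tsvd}\asymp_P\varepsilon_0$.

*Step 2: upper bounds for LSQR and LSMR.* For $0<t\le3/\tau$, (4.3) and (4.5) give

$$\|x(t)-z\|^2\le F(t):=\frac94\Big(V(3/\tau)^2+\int_{(\tau,\infty)}\exp(-t\lambda)\,d\nu\Big).$$

Index $i$ contributes the expected mass $a_i^2+\eta^2/\lambda_i$ to $\nu$. This is $\lesssim\eta^2/\lambda_i$ for $\lambda_i\le\tau$, and $\lesssim\lambda_i^\beta$ otherwise. By (7.1) with $\gamma=1$ and $\gamma=\beta$,

$$\mathbb EF(t)\lesssim\varepsilon_0^2+t^{d-\beta}.\tag{7.4}$$

Since $F$ is nonincreasing, Lemma 4.3 applies with $s=1/\tau$, $a=F(s)^{1/2}$ and $c=0$. Together with (7.3), it gives $E_{lsqr}=O_P(\varepsilon_0)$. Then (1.3) gives $E_{lsmr}=O_P(\varepsilon_0)$.

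*Step 3: lower bounds for LSQR and LSMR.* Fix $K\ge1$. An iterate $y$ with $\ell(y)\ge K/\tau$ satisfies, by (4.6),

$$3\|y-z\|^2\ge V(K/\tau)^2\ge\frac{K}{R^2\tau}\sum_{i\in J(\tau/K)}(u_i^Tb)^2 .$$

By (7.2), the right side is eventually at least $cuK^{1+d}\varepsilon_0^2$ with probability at least $1-3\sqrt u$, where $c>0$ is independent of $K$ and $u$. In view of (7.3), we can fix $K$ so that, with probability as close to one as we wish, all these iterates have error at least $\varepsilon_0$.

If $\ell(y)<K/\tau$, then $\frac12\le r(\lambda_i)\le1$ for $\lambda_i\le\tau/(2K)$. For such $i$, the component

$$v_i^T(y-x_{true})=-r(\lambda_i)a_i+(1-r(\lambda_i))\,\xi_i/\sigma_i$$

has modulus at least $|a_i|/2$ whenever $a_i\xi_i\le0$. Consider the disjoint blocks $J(\tau/(2KR^j))$, $0\le j<L$. Independently in each block, at least half of the indices satisfy $a_i\xi_i\le0$ with probability at least $\frac12$. So, with probability at least $1-2^{-L}$, all the remaining iterates have error at least $c(K,L)\varepsilon_0$, where $c(K,L)>0$. This proves the lower bounds.

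*Step 4: CGME.* The following estimates hold with probability tending to one.

First, $\|e\|^2\le2m\eta^2$ and $\delta^2\asymp m\eta^2$. Indeed, the noise part of $b-Az$ has at least $m/2$ degrees of freedom, while its signal part has squared norm $\lesssim\tau^{1+\beta-d}=o(m\eta^2)$. By (4.7) and (7.1), it follows that

$$\Phi(t)\lesssim t^{-(1+\beta-d)}+m\eta^2 .\tag{7.5}$$

Second, if $s$ is any fixed positive multiple of $\tau_1$, then

$$\mu((s/R,s])\gtrsim s^{1+\beta-d},\qquad \nu((\tau,s])\gtrsim s^{\beta-d},\tag{7.6}$$

with constants independent of the multiple. The reason is that the noise in $J(s)$ has expected squared norm $\lesssim\eta^2s^{-d}=o(s^{1+\beta-d})$.

Take $t'=1/\tau_1$ and $t=\gamma_0/\tau_1$. By (7.5), $\Phi(t')\lesssim m\eta^2$. By (4.7) and (7.6), $\Phi(t)\gtrsim\gamma_0^{-(1+\beta-d)}m\eta^2$. Fix $\gamma_0\in(0,1)$ so small that $\Phi(t')\le\Phi(t)/2$. Then $t\tau\to0$, and $\Phi(t)\asymp\Phi(t/2)\asymp m\eta^2$.

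Both terms containing $\delta^4$ in (5.3) are now of order $m\eta^2/\tau_1=\varepsilon_1^2$. The other term on the left is $\gtrsim\varepsilon_1^2$ by (7.6). The other term on the right is $O_P(\varepsilon_1^2)$ by (7.4). Since $\|z-x_{true}\|=o_P(\varepsilon_1)$, we obtain $E_{cgme}\asymp_P\varepsilon_1$.

*Step 5: strict ordering.* Fix $K\ge2$, and let $y$ be a best LSQR or LSMR iterate, with index $k^*$. Since $\|y-z\|=o_P(\varepsilon_1)$, (4.4) and (7.6) show that $t_{k^*}\ge\ell(y)>K/\tau_1$ with probability tending to one. Then (5.2) and (7.5) give

$$\|x_k^{cgme}-z\|^2\ge cK\varepsilon_1^2\qquad\text{for all }k\ge k^*,$$

with $c>0$ independent of $K$. A best CGME iterate lies within $O_P(\varepsilon_1)$ of $z$. As $K$ is arbitrary, $\mathbb P(k^*_{cgme}\ge k^*)\to0$. ∎

The order of $E_{cgme}$ thus depends on the noise only through $m\eta^2\approx\|e\|^2$. At a given $\|e\|$, LSQR and LSMR benefit from spreading the noise over more equations, while CGME does not. This holds for square matrices as well as rectangular ones.

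## 8. Examples

We first show that Theorem 3.1 cannot be improved.

**Theorem 8.1.** *Let $1\le c<\sqrt2$ and $\beta>0$, and take either of the pairs (CGME, LSQR) and (LSQR, LSMR). There are a matrix $A$ with simple singular values, a solution with $|u_i^Tb_{true}|=\sigma_i^{1+\beta}$, and a nonempty open set of noise vectors with $\|e\|<\|b_{true}\|$, for which every $c$-optimal index of the first method exceeds every $c$-optimal index of the second.*

*Proof.* We prescribe the data by Lemma 2.1 and let $\epsilon\to0$. For the first pair take

$$\omega=(1,\epsilon^2,\epsilon^{-2}),\qquad\phi=(4,1,\epsilon,\epsilon-\epsilon^2),\qquad x_{true}=(3,0,1).$$

For the second take

$$\omega=(1,3,\epsilon^{-2},1),\qquad\phi=(5+2\epsilon,1+2\epsilon,1+\epsilon,1,0),\qquad x_{true}=(3,0,1,0).$$

By (2.1) and (2.2), the squared errors have the following limits in both cases.

| $k$ | 0 | 1 | 2 | 3 | 4 (second pair only) |
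|---|---|---|---|---|---|
| first method | 10 | 2 | 2 | 1 | $\infty$ |
| second method | 10 | 1 | 2 | 2 | $\infty$ |

Fix a small $\epsilon$. The errors of the first method at $k\le2$ then exceed $c$ times its error at $k=3$. The errors of the second at $k\ge3$ exceed $c$ times its error at $k=1$. Also $\|b\|^2=\phi_0<6=2b^TAx_{true}$, which is equivalent to $\|e\|<\|b_{true}\|$. We must preserve these strict inequalities while imposing the Picard model.

Pass to SVD coordinates, with signs chosen so that the entries $a_i$ of $x_{true}$ are nonnegative. For large $L$, repeat $\sigma_i$ exactly $n_i=\lfloor L^2a_i^2\sigma_i^{-2\beta}\rfloor+1$ times. On this block, give the solution the entries $\sigma_i^\beta$ and the right-hand side the entries $L(u_i^Tb)/\sqrt{n_i}$. Multiply the component of $b$ outside the range of $A$ by $L$. The new iterates are $L$ times the old ones under an isometric embedding, and $\sqrt{n_i}\,\sigma_i^\beta/L\to a_i$. So the strict inequalities hold for large $L$.

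Now perturb the singular values to make them distinct, adjusting the solution to keep the Picard model exact, and let $b$ vary in a small ball. The first $N$ iterates and $x_{naive}$ depend continuously on the data, where $N=3$ or $4$ is the original termination index. Later iterates of the second method lie coordinatewise between its $N$-th iterate and $x_{naive}$, so they remain close to the unperturbed $x_{naive}$. All the strict inequalities therefore persist. ∎

Every nonempty open set has positive probability under Gaussian noise. Hence either inequality in the first chain of (1.2) can fail with positive probability.

**Example 8.2.** The terms $E_{tsvd}$ in (1.3) cannot be removed. Let $N\ge2$. By Lemma 2.1, $x_1^{lsqr}$ is not an LSMR iterate, and $x_1^{lsmr}$ is not an LSQR iterate. Taking either vector as $x_{true}$ makes one best error zero and the other positive.

**Example 8.3.** The condition on $\bar\theta_k^{(k)}$ in Theorem 5.1 cannot be removed. Let $r$ be the cubic with values $1,-1,1,-\epsilon$ at the nodes $0,1,2,2+\epsilon$, and let $w$ be the monic quartic vanishing at these nodes. Choose a $4\times3$ problem whose measure $\mu$ has mass $1/|rw'|$ at each node. These masses have the orders $1,1,\epsilon^{-1},\epsilon^{-2}$.

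Since $rw'<0$ at every node, $\int rq\,d\mu=-\sum q/w'=0$ for all $q$ of degree at most two. Thus $r$ is the polynomial of $x_3^{cgme}$. For $\tau=2$ and $x_{true}=z$, we get $\|x_3^{cgme}-z\|=O(1)$. On the other hand, $\|z\|\asymp\epsilon^{-1}$, and $t_k\ge1/(2+\epsilon)$ for $k\ge1$. By (4.6), $E_{lsqr}\gtrsim\epsilon^{-1/2}$. So, for special noise vectors, CGME is more accurate than LSQR by an arbitrarily large factor.

## 9. Conclusions

In the signed Lanczos basis, the CGME, LSQR and LSMR iterates increase coordinatewise and are ordered. This gives the ordering of their semi-convergence for all data, with the sharp factor $\sqrt2$. Combined with a bound on the overshoot of LSQR, it also shows that LSQR and LSMR approximate every TSVD solution equally well up to absolute constants. In the white noise models of Section 7, LSMR has the full regularization and CGME only the partial regularization, with the exact loss (1.4).

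We have not optimized the constants in Sections 5 and 6. The indices in our theorems depend on $x_{true}$ or on a TSVD solution, so they describe attainable accuracy and are not computable stopping rules.
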